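# Poisson probes of an M/G/c queue: identification and root-n estimation of the job-size distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virtual waiting time of a stationary first-come-first-served M/G/$c$ queue is read at the epochs of an independent Poisson process of known rate. The number of servers $c$, the arrival rate $\lambda$ and the job-size distribution $G$ are unknown. Single-server estimators invert explicit transform formulas, which are not available for general $G$ when $c\ge2$. We prove that the law of the sampled values determines $(c,\lambda,G)$ for every stable queue with positive job sizes. If the sampling times are also recorded, a minimum distance estimator based on $n$ probes has mean square error $O(1/n)$, both for $\lambda$ and for $G$ in an exponentially weighted supremum norm. It misses $c$ with probability $O(1/n)$. These bounds are uniform over any known class that is compact in total variation, has spread-out job sizes with bounded second moments, and keeps the load away from capacity. No order of smoothness is prescribed. The rate for $G(x)$ is minimax whenever the class contains a segment along which $G(x)$ varies. The proof rests on a moment identity which expresses that, among any $c+1$ service completions, two come from the same server.

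**Keywords** Multi-server queue; Poisson probing; Identifiability; Minimax rate; Superposition of renewal processes.

## 1 Introduction

An outside observer of a service system can often measure the current waiting time, but cannot see the jobs or count the servers. Ravner [18] showed how to estimate the job-size distribution from such measurements, taken at Poisson epochs, when there is one server. That construction, like the others in this area, depends on an explicit relation between the observations and the input.

Call centers and computing clusters have many servers. Their performance depends on the job-size distribution beyond its first two moments [10], so the case for nonparametric inference is stronger than for one server. The inverse problem is also harder. There is no Pollaczek–Khinchine formula to invert. The waiting time is one coordinate of a hidden $c$-dimensional Markov process. Its jumps are in general not job sizes, and its visits to zero are not regeneration times.

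This paper shows that the inverse problem can be solved, at the parametric rate, without solving the direct one.

### 1.1 Model and objective

Jobs arrive at Poisson rate $\lambda>0$ to $c$ unit-speed servers and start service in order of arrival. Their sizes are independent copies of a variable $B>0$ with distribution $G$. Write $\theta=(c,\lambda,G)$ and $\mu=1/\mathrm E[B]$. Throughout, $\lambda\mathrm E[B]<c$ and the queue is stationary.

Let $W_i(t)$ be the time that server $i$ needs to finish its share of the jobs present at time $t$. Each arriving job is added to a smallest coordinate of $W(t)$ [14]. The virtual waiting time is
$$V(t)=\min_{i\le c}W_i(t).$$
A job arriving at time $t$ would start service at $\Phi(t)=t+V(t)$.

Probes carry no work. They are sent at $T_0=0$ and at the points $T_1<T_2<\cdots$ of an independent Poisson process with known rate $\xi$. Put $V_j=V(T_j)$ and $\Phi_j=\Phi(T_j)$. The objective is to estimate $\theta$ from $(T_j,V_j)_{j\le n}$.

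A *cell* in $\mathbb R^k$ is a set defined by conditions $t_i\in I_i$ and $t_j-t_i\in I_{ij}$, where the $I_i$ and $I_{ij}$ are arbitrary intervals. For $w\ge1$, let $Q_\theta^{(w)}$ be the law of the window
$$Y_j^{(w)}=(T_{j+i}-T_j,\ \Phi_{j+i}-T_j)_{i=0}^{w}\in\mathbb R^{2w+2}.$$
Let $\widehat Q_n^{(w)}$ be the empirical law of $Y_0^{(w)},\dots,Y_{n-w}^{(w)}$ if $w\le n/2$, and zero otherwise. Sequences of such measures are compared by
$$d(Q,\tilde Q)=\sum_{w\ge1}2^{-w}\sup_{A\text{ cell}}\big|Q^{(w)}(A)-\tilde Q^{(w)}(A)\big| .$$

Given a parameter class $\Theta$ as in Assumption 1 below, fix a dense sequence in it. The estimator $\widehat\theta_n=(\widehat c_n,\widehat\lambda_n,\widehat G_n)$ is the first term of this sequence that satisfies
$$d(\widehat Q_n,Q_{\widehat\theta_n})\le\inf_{\theta\in\Theta}d(\widehat Q_n,Q_\theta)+n^{-1/2}.\tag{1}$$
Such a term exists by Lemma 7. This is a minimum distance rule in the sense of Wolfowitz [24]. The main task is to prove that $d$ controls the parameters linearly.

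### 1.2 Main contributions

- The sampled values identify $(c,\lambda,G)$ among all stable M/G/$c$ queues with positive job sizes, even if the sampling times are discarded (Theorem 1).
- With the sampling times, and on the compact classes of Assumption 1, the parameters are a Lipschitz function of the law of the data. The error in $G$ is measured in an exponentially weighted supremum norm (Theorem 2).
- On the same classes, the estimator (1) has risk $O(1/n)$. A matching lower bound holds when the class contains a segment along which $G(x)$ varies (Theorem 3).

### 1.3 Related literature

Inference and inverse problems for queues are surveyed in [1, 3]. Hansen and Pitts [11] introduced nonparametric estimation from the M/G/1 workload, and Poisson sampling was developed in [19]. Ravner [18] obtained the risk bound $O(n^{-\eta/(1+\eta)})$ for $G(x)$. There $c=1$, $\lambda$ is known, and the characteristic function of $G$ decays like $s^{-\eta}$. For equidistant sampling of one server, Jacobovic and Kobzantsev [13] obtained mean absolute error $O(n^{-1/2}\log n)$, building on [7].

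We borrow from [13, 19] the idea of using stretches of data in which the workload is too high to reach zero. For one server this leads to decompounding, where root-$n$ results in weighted supremum norms go back to Buchmann and Grübel [5]. For several servers it leads to a partly observed superposition of renewal processes with an unknown joint initial law.

Cox and Smith [6] considered inference on the number of sources in a superposition. Estimation of the inter-renewal law from observed superpositions is studied in [16]. The exceptional role of the Poisson process, which reappears below, is familiar from Samuels [20].

Other work with more than one server uses different data. Examples are observations of the M/G/$\infty$ queue [4, 9], complete arrival and departure records [17], and end-to-end records in Jackson networks [8]. We know of no earlier nonparametric identification theorem or risk bound based on waiting-time probes for $1<c<\infty$.

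### 1.4 Organization of the paper

Section 2 states the theorems and reduces the quantitative ones to three propositions. These are proved in Section 3. Section 4 proves identifiability, including that of the number of servers. Section 5 lists open questions.

## 2 Main results

**Theorem 1.** *If two stable stationary M/G/$c$ queues with positive job sizes, sampled at the same rate $\xi$, give the same law to $(V_j)_{j\ge0}$, then they have the same $c$, $\lambda$ and $G$.*

Recall that $G$ is *spread out* if some convolution power of $G$ has a nonzero absolutely continuous part. Every distribution with a density is spread out.

**Assumption 1.** There are $\delta>0$ and $M<\infty$ such that the following hold.

(a) Every $\theta\in\Theta$ satisfies $c\le M$, $\ \delta\le\lambda\le M$ and $\lambda\mathrm E[B]\le c-\delta$.

(b) Every $\theta\in\Theta$ has a spread-out $G$ with $\mathrm E[B^2]\le M$.

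(c) $\Theta$ is compact in the metric $|c-\tilde c|+|\lambda-\tilde\lambda|+\|G-\tilde G\|_{\rm TV}$.

**Theorem 2.** *Under Assumption 1 there are constants $\kappa,C<\infty$, depending only on $\Theta$ and $\xi$, such that for all $\theta,\tilde\theta\in\Theta$,*
$$\mathbf 1\{c\ne\tilde c\}+|\lambda-\tilde\lambda|+\sup_{x\ge0}\mathrm e^{-\kappa x}|G(x)-\tilde G(x)|\le C\,d(Q_\theta,Q_{\tilde\theta}).\tag{2}$$

**Theorem 3.** *Let Assumption 1 hold, and take $\kappa$ from Theorem 2.*

*(i) There is $C<\infty$ such that for all $n\ge1$ and $\theta\in\Theta$,*
$$\mathrm P_\theta(\widehat c_n\ne c)+\mathrm E_\theta|\widehat\lambda_n-\lambda|^2+\mathrm E_\theta\Big[\sup_{x\ge0}\mathrm e^{-2\kappa x}|\widehat G_n(x)-G(x)|^2\Big]\le\frac Cn .$$

*(ii) Suppose that $\Theta$ contains $(c,\lambda,(1-s)G_0+sG_1)$ for all $s\in[0,1]$, where $G_0(x)\ne G_1(x)$. Then*
$$\liminf_{n\to\infty}\ n\,\inf_{\check G_n}\sup_{\theta\in\Theta}\mathrm E_\theta|\check G_n(x)-G(x)|^2>0,$$
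*where the infimum is over all estimators based on $(T_j,V_j)_{j\le n}$.*

*Remark 1.* The dependence between probes is essential. In an M/M/$c$ queue, $V$ has an atom at zero and is otherwise exponential. The same marginal law is therefore produced by some M/M/1 queue.

### 2.1 On the risk convergence rate

**Example 1.** Fix any function $\omega$ with $\omega(s)\to0$ as $s\downarrow0$. Consider all triples that satisfy (a) and (b) and have a density $g$ with
$$\int_{\mathbb R}|g(x+s)-g(x)|\,\mathrm dx\le\omega(s),\qquad s>0.$$
This class is compact by the Kolmogorov–Riesz theorem and Fatou's lemma. Thus $\omega$ affects the constants but not the rate. Discontinuous and unbounded densities are allowed, as are exponential laws and gamma mixtures.

By Plancherel's theorem and tightness, the classes defined by (a), (b) and $|\mathrm E[\mathrm e^{isB}]|\le C|s|^{-\eta}$ with $\eta>1/2$ are also covered.

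The estimator of [18] uses only the values $V_j$, whereas (1) also uses the times $T_j$. The two risk bounds therefore refer to different data, even for $c=1$.

### 2.2 Outline of proofs

Suppose that a probe finds all servers busy, and imagine an unlimited supply of further jobs. The times at which these jobs would start form a union of $c$ renewal processes. Subsequent probes reveal some of its points.

Measure time from the first point and denote the later points by $S_1<S_2<\cdots$. Conditionally on an event $\Omega$ observed up to that probe, define the *moment measures*
$$m_k(A)=\mathrm E\big[\#\{1\le i_1<\dots<i_k:(S_{i_1},\dots,S_{i_k})\in A\}\,\big|\,\Omega\big].$$
Lemma 9 constructs events $\Omega_H$ on which the waiting time exceeds $H$. The corresponding measures are written $m_k^H$. Let $u=\sum_{j\ge1}G^{*j}$ be the renewal measure, without its atom at zero.

**Example 2.** Take $c=2$, use densities, and abbreviate $u_{ij}=u(t_j-t_i)$. Pairs of points from different servers have intensity $\nu_2(t_1,t_2)=m_2(t_1,t_2)-m_1(t_1)u_{12}$. No triple comes from three different servers, so
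$$m_3(t_1,t_2,t_3)=m_1(t_1)u_{12}u_{23}+\nu_2(t_1,t_3)u_{12}+\nu_2(t_1,t_2)(u_{13}+u_{23}).$$
This equation for $u$ holds whatever the law of the hidden state.

We invert the analogous equation for general $c$. For a measure $\sigma$ on $[0,\infty)^k$, put
$$\|\sigma\|_y=\sup\{|\sigma(A)|:A\subset[0,y]^k\text{ a cell}\}.$$
A tilde marks objects that belong to a second parameter $\tilde\theta$. We write
$$D(y)=\|u-\tilde u\|_y,\qquad d=d(Q_\theta,Q_{\tilde\theta}).$$
Assumption 1 is in force in the next three propositions.

**Proposition 4.** $\ \sup_{\theta\in\Theta}\mathrm E_\theta[d(\widehat Q_n,Q_\theta)^2]\le C/n$.

**Proposition 5.** *For all $\theta,\tilde\theta\in\Theta$ we have $|\lambda-\tilde\lambda|\le Cd$. Moreover, there is $\kappa_0>0$ with the following property. For every $R\ge M$ and $\epsilon>0$ there is $C_{R,\epsilon}$ such that, for each $y\ge0$ and a suitable $H$,*
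$$\max_{r\le R}\|m_r^H-\tilde m_r^H\|_y\le C_{R,\epsilon}\,\mathrm e^{\kappa_0y}d+\epsilon\,\mathrm e^{-y}D(y)\qquad\text{whenever }c=\tilde c.\tag{3}$$

**Proposition 6.** *For each $\theta_0\in\Theta$ there are $\ell>0$ and $C_0<\infty$ with the following property. For every $\alpha\in(0,1/(1+\ell))$ there are constants $L,R,C_\alpha$ and a neighborhood of $\theta_0$ such that*
$$D(x)\le C_\alpha(1+x)\max_{r\le R}\|m_r^H-\tilde m_r^H\|_{x+\ell+L}+C_0\alpha\big[D(x+\ell)+(1+x)^2D(\ell)\big]\tag{4}$$
*for all $\theta,\tilde\theta$ in that neighborhood, all $H$ and all $x\ge0$.*

Inequality (4) bounds the error on one interval by a small multiple of the error on a longer interval. This is enough because $\kappa_0$ does not depend on $R$ or $\epsilon$.

*Proof of Theorem 2.* Put $\kappa=\kappa_0+1$ and $\bar D=\sup_x\mathrm e^{-\kappa x}D(x)$. This is finite because renewal functions grow linearly.

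Fix $\theta_0$. In Proposition 6 we may assume that $R\ge M$ and that $c$ is constant on the neighborhood. Insert (3), with $y=x+\ell+L$, into (4). Since $(1+x)\mathrm e^{-x}\le1$ and $(1+x)^2\mathrm e^{-x}\le2$,
$$\bar D\le C_\alpha C_{R,\epsilon}\mathrm e^{\kappa_0(\ell+L)}d+\big(C_\alpha\epsilon\,\mathrm e^{\kappa(\ell+L)}+3C_0\alpha\,\mathrm e^{\kappa\ell}\big)\bar D .$$
Choose first $\alpha$ and then $\epsilon$ so that the coefficient of $\bar D$ is at most $1/2$. Then $\bar D\le Cd$. The identity
$$G-\tilde G=(u-\tilde u)*(\delta_0-G)*(\delta_0-\tilde G)\tag{5}$$
gives $|G(x)-\tilde G(x)|\le4D(x)$. Hence (2) holds for all pairs in a neighborhood of $(\theta_0,\theta_0)$.

Finitely many such open neighborhoods cover the diagonal of $\Theta^2$. On the compact complement of their union, $d$ is continuous by Lemma 7 and positive by Theorem 1. It is therefore bounded away from zero there, while the left side of (2) is bounded. ∎

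*Proof of Theorem 3.* By (1), $d(Q_{\widehat\theta_n},Q_\theta)\le2d(\widehat Q_n,Q_\theta)+n^{-1/2}$. Part (i) follows from Theorem 2 and Proposition 4.

For (ii), compare $s=1/2$ with $s=1/2+an^{-1/2}$. The $\chi^2$-divergence of the second job-size law from the first is at most $4a^2/n$.

Extend the probes to negative times, and start a second queue empty at $T_{-n}$ with the same input. The ordered workload vector is monotone in its initial value, so the two queues agree once the stationary one has emptied. By Lemma 7, this happens by time $0$ with probability $1-O(1/n)$. By Chebyshev's inequality, at most $n'=\lceil4\lambda n/\xi\rceil$ jobs arrive in $[T_{-n},T_n]$ with probability $1-O(1/n)$.

Outside an event of probability $O(1/n)$, the data are thus a fixed function of the arrival and probe epochs and of $n'$ independent job sizes. By Pinsker's inequality, the two laws of the data are at total variation distance at most $1/2$ for small $a$ and large $n$. The two values of $G(x)$ differ by a constant times $n^{-1/2}$. Le Cam's two-point bound completes the proof. ∎

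## 3 Proofs and auxiliary results

Assumption 1 holds in this section, but Lemmas 8 and 10 need only stability. Unless stated otherwise, $C$ depends only on $\Theta$ and $\xi$. A *mixture of cells of weight $K$* is an integral of cell indicators against a complex measure of total variation at most $K$.

### 3.1 Preliminaries

By compactness, $\varrho:=\sup_\Theta\mathrm E[\mathrm e^{-B}]<1$ and $\inf_\Theta\mathrm E[B\wedge1]>0$. By Dini's theorem, $\sup_\Theta\mathrm E[\mathrm e^{-\beta B}]\to0$ as $\beta\to\infty$. Consequently,
$$u((0,y])\le C(1+y),\qquad\lim_{\beta\to\infty}\sup_\Theta\int\mathrm e^{-\beta x}u(\mathrm dx)=0 .\tag{6}$$
Chernoff's bound also shows that the number of renewals in an interval of fixed length has exponential moments of all orders. They are bounded uniformly in $\theta$, the initial delay and the position of the interval.

**Lemma 7.** *Let $\tau$ be the first $j\ge1$ with $W(T_j)=0$ in the queue started empty. Let $\tau_0$ be the first $j\ge0$ with $W(T_j)=0$ in the stationary queue. Uniformly on $\Theta$,*
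$$\mathrm E[\tau^2]+\mathrm E[\tau_0]+\mathrm E[\max_iW_i(0)]\le C,\qquad\mathrm P(V_0>3)\ge1/C .$$
*The map $\theta\mapsto Q_\theta$ is continuous with respect to $d$.*

*Proof.* Consider the system that sends each job to a uniformly chosen server. It consists of $c$ independent M/G/1 queues. Start both systems empty, with the same arrivals, and assign job sizes in order of service initiation. Then our queue never holds more jobs than this system (Wolff [23]; see also [21]). So it suffices to bound the corresponding index $\tau'$.

Let $p(t)$ be the idle probability of one of these M/G/1 queues. It decreases to $p_\infty=1-\lambda\mathrm E[B]/c\ge\delta/M$. By conservation of work, $\int_0^t(p-p_\infty)$ is the mean workload at time $t$. This is at most the stationary mean $\lambda\mathrm E[B^2]/(2cp_\infty)$.

The renewal sequence of $\tau'$ is $a_j=\mathrm E[p(T_j)^c]$, so $\mathrm E[\tau']=p_\infty^{-c}$. Letting $z\uparrow1$ in $\sum_ja_jz^j=1/(1-\mathrm E[z^{\tau'}])$ gives
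$$\frac{\mathrm E[\tau'(\tau'-1)]}{2\mathrm E[\tau']^2}=\sum_{j\ge0}(a_j-p_\infty^c)\le1+\xi c\int_0^\infty(p-p_\infty)\le C .$$
The stationary delay satisfies $\mathrm E[\tau_0]\le\mathrm E[\tau^2]$. Also $\max_iW_i(0)\le T_{\tau_0}$, which has mean $\mathrm E[\tau_0]/\xi$.

Starting from an empty queue, the regenerative formula reads
$$Q_\theta^{(w)}(A)=\frac1{\mathrm E[\tau]}\,\mathrm E\Big[\sum_{j<\tau}\mathbf 1_A(Y_j^{(w)})\Big].$$
Restricting either expectation to $\tau\le K$ changes it by at most $C/K$. The law of $(T_j,W(T_j))_{j\le K+w}$ is continuous in total variation, by coupling the marked Poisson inputs. This proves continuity of $Q_\theta$. In particular, $\mathrm P_\theta(V_0>3)$ is a positive continuous function on a compact set. ∎

**Lemma 8.** *On $\{V(0)>0\}$ there are times $S_0<S_1<\cdots$, with $S_0=V(0)$, that have the following properties.*

*(i) Given $W(0)$, they form the union of $c$ independent renewal processes with inter-renewal law $G$ and first points $W_1(0),\dots,W_c(0)$. They are independent of the future arrival epochs.*

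*(ii) If $N(t)$ counts the arrivals in $(0,t]$, then $\Phi(t)=S_{N(t)}$ until $V$ first reaches zero. In particular, this holds for $t<V(0)$.*

*(iii) For each fixed real $x$, almost surely no two points of different servers differ by $x$.*

*Proof.* Make all future jobs available at time $0$, and let $S_0,S_1,\dots$ be their service starts. A job is assigned without reference to its size, so the servers receive independent i.i.d. sequences of sizes. This gives (i). Until a server idles for lack of work, the actual schedule is the same, which gives (ii).

Each point of a server is the arrival epoch that began its current busy period plus a finite sum of job sizes. Different servers have different such arrivals. Differences of arrival epochs have no atoms and are independent of the sizes, and there are only countably many combinations. This proves (iii). The case $x=0$ shows that the $S_k$ are distinct. ∎

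**Lemma 9.** *For each integer $H\ge1$ there are $j_H\le CH$ and an event $\Omega_H$, given by a cell for $Y_0^{(j_H)}$ that does not depend on $\theta$, such that $V_{j_H}>H$ on $\Omega_H$ and*
$$\mathrm P_\theta(\Omega_H)\ge\mathrm e^{-CH},\qquad\mathrm P_\theta\big(\max_iW_i(T_{j_H})-V_{j_H}>y\,\big|\,\Omega_H\big)\le\frac Cy\quad(y\ge2).$$

*Proof.* Let $z\in(0,1]$. If $S_k-S_0<2zk-1$, then $k>1/(2z)$, and some server completes at least $k/c-1$ new jobs within time $2zk$. Given $W(0)$, this has probability at most $c\,\mathrm e^{2zk}\varrho^{k/c-1}$. We can therefore fix $z$, with $1/z$ an integer, such that
$$F=\{S_k-S_0\ge2zk-1\text{ for all }k\}$$
has conditional probability at least $1/2$ for every $\theta$.

Put $j_H=H/z$. Let $\Omega_H$ be the event that $V_0>3$, $V_{j_H}>H$, and
$$T_j-T_{j-1}\le z,\qquad\Phi_j>\Phi_{j-1},\qquad V_j>1\qquad(1\le j\le j_H).$$
Let $F'$ be the event that $V_0>3$ and each of the first $j_H$ sampling gaps has length at most $z$ and contains an arrival. Then $\Omega_H\subset F'$ and $\mathrm P(F')\ge\mathrm e^{-CH}$.

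On $F\cap F'$, induction and Lemma 8 give $V_j\ge S_j-jz>2+jz$. Hence $F\cap F'\subset\Omega_H$, and $\mathrm P(\Omega_H\mid F')\ge1/2$. This proves the first bound.

Let $B_l$ be the size of the job that starts at $S_l$. After $k$ jobs have been assigned, the spread of the workload vector is
$$Z_k=\max\Big\{\max_iW_i(0),\ \max_{l<k}(S_l+B_l)\Big\}-S_k .$$
On $\Omega_H$, the spread in the lemma is $Z_k$ with $k=N(T_{j_H})$. Given $F'$, this index is independent of $W(0)$ and the sizes. It thus suffices to bound the tail of $Z_k$ given $V_0>3$, uniformly in $k$.

Counting the work done in $[S_l,S_k+1]$ gives $\sum_{l<i<k}(B_i\wedge1)\le c(S_k-S_l+1)$. With Lemma 7 and an independent copy $B$,
$$\mathrm P(Z_k>y\mid V_0>3)\le\frac Cy+\sum_{j\ge0}\mathrm P\Big(\sum_{i=1}^j(B_i\wedge1)<c(B-y+1)\Big).$$
The renewal function of $B\wedge1$ at $t$ is at most $C(1+t)$. So the sum is at most $C\,\mathrm E[(1+B)\mathbf 1\{B>y-1\}]\le C/y$. ∎

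### 3.2 The moment identity and its linearization

From now on we apply Lemma 8 at the last probe of the conditioning event and shift time so that $S_0=0$. All measures in $k$ variables are restricted to $\{0<t_1<\dots<t_k\}$.

We also need weighted moment measures. Let $\Xi$ be a square-integrable complex function of the points in $(0,L]$. Count only tuples of points beyond $L$, shift them by $-L$, and multiply the count by $\Xi$ before taking the expectation.

**Lemma 10.** *Let $m_k$ be the moment measures, weighted or not. Let $\nu_k$ be the part of $m_k$ due to tuples from $k$ different servers. Then $\nu_k=0$ for $k>c$, and*
$$m_k(\mathrm dt)=\sum_\pi\nu_{|\pi|}(\mathrm dt_\pi)\prod_{(i,j)}u(\mathrm dt_j-t_i).\tag{7}$$
*The sum is over partitions $\pi$ of $\{1,\dots,k\}$. The vector $t_\pi$ lists the first point of each block. The product is over pairs $i<j$ that are consecutive within a block.*

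*Proof.* Condition on the initial state, the points of each server up to $L$, and its first point beyond $L$ (with $L=0$ in the unweighted case). The servers are then independent delayed renewal processes. If one of them has mean measure $\sigma$, its increasing tuples have mean measure
$$\sigma(\mathrm dt_1)\,u(\mathrm dt_2-t_1)\,u(\mathrm dt_3-t_2)\cdots.$$
Sort the tuples according to which entries share a server, and take expectations. ∎

The system (7) is triangular. For arbitrary $m=(m_k)$ and $u$ it defines $\nu_1,\nu_2,\dots$ recursively. Denote the resulting $\nu_{c+1}$ by $\Psi(m,u)$. The identity to be inverted is
$$\Psi(m,u)=0.\tag{8}$$

By induction, each $\nu_k$ is a finite signed sum of *forest terms*. In such a term some coordinates, the roots, are integrated against one of the $m_j$. Every other coordinate is an earlier coordinate plus an edge length, which is integrated against $u$. Thus $\Psi$ is linear in $m$ and polynomial in $u$. We write $\Psi'(m,u)[v]$ for its derivative in $u$ in the direction $v$.

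Every coordinate is a root plus a sum of distinct edge lengths. This gives the following property.

**(S)** *If all edge lengths are fixed, a cell restricts the roots to a cell. If the roots and all but one edge length are fixed, it restricts that edge length to an interval.*

A forest term on a cell in $[0,y]^k$ is therefore bounded by the norm $\|\cdot\|_y$ of any one factor times the total variation of the remaining factors.

**Lemma 11.** *Let $c=\tilde c$. For each $\gamma\in(0,1)$ there is $C_\gamma$ such that the unweighted moment measures satisfy, for all $k$ and $y$,*
$$\|m_k-\tilde m_k\|_y\le C_\gamma\mathrm e^{C_\gamma y}\gamma^k\Big(D(y)+\max_{j\le c}\|m_j-\tilde m_j\|_y\Big).$$

*Proof.* Denote the last factor by $K$. For $j\le c$, both $m_j$ and $\nu_j$ have mass at most $C(1+y)^j$ on $[0,y]^j$. Changing one factor at a time in the forest terms and using (S) gives $\|\nu_j-\tilde\nu_j\|_y\le C(1+y)^cK$.

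At most $c^k$ partitions contribute to (7). For each of them, change one factor at a time again. This gives at most $k$ terms. In each term, integrate the differenced factor first.

At least $k-c-1$ edges remain, with total length at most $cy$. By (6), choose $\beta$ such that $\int\mathrm e^{-\beta x}u(\mathrm dx)\le\gamma/(2c)$ on $\Theta$. The remaining edges then have mass at most $\mathrm e^{c\beta y}(\gamma/2c)^{k-c-1}$. The total is at most
$$C\,k\,c^k(1+y)^c\,\mathrm e^{c\beta y}(\gamma/2c)^{k-c-1}K,$$
which has the stated form. ∎

Equation (8) becomes linear in $u$ if the weight makes $m_1,\dots,m_{c-1}$ vanish. The next lemma supplies such a weight for stationary renewal processes. For a bounded complex function $\chi$ with bounded support, let $\Xi_\chi$ be the product of $1+\chi(t)$ over all points $t$.

**Lemma 12.** *Let $\Pi$ be one stationary renewal process on $\mathbb R$ whose inter-renewal law is not exponential. There is a bounded $\chi$, supported in an interval $[-L_0,0]$, such that $\mathrm E[\Xi_\chi]=0$ and the density $h$ of $\mathrm E[\Xi_\chi\Pi(\mathrm dt)]$ on $(0,\infty)$ is not almost everywhere zero.*

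*Proof.* The density exists because the mean measure of $\Pi$ is $\mu\,\mathrm dt$. Since $u\ne\mu\,\mathrm dx$, there are bounded intervals $I$ and $I'$, with $I$ to the left of $I'$, such that $\mathrm{Cov}(\Pi(I),\Pi(I'))\ne0$. The meromorphic function
$$z\longmapsto\frac{\mathrm E[(1+z)^{\Pi(I)}\Pi(I')]}{\mathrm E[(1+z)^{\Pi(I)}]}$$
has this covariance as its derivative at zero. By Liouville's theorem it is unbounded.

Put $K=1+u((0,|I'|])$. We can thus choose $\chi_0=z\mathbf 1_I$, with weighted density $h_0$ on $I'$, such that
$$|\mathrm E[\Xi_{\chi_0}]|<\frac b{8K},\qquad\text{where }\ 2b=\int_{I'}|h_0|>0 .$$
Split $I'$ into consecutive intervals $I_1,I_2$ with $\int_{I_1}|h_0|=\int_{I_2}|h_0|=b$. Let
$$\chi_\zeta=\chi_0+\zeta\,\frac{\overline{h_0}}{|h_0|}\mathbf 1_{I_1}\qquad(0/0=0),$$
and let $h_\zeta$ be the corresponding density on $I_2$.

Expand the product over the points in $I_1$. Under the weight $\Xi_{\chi_0}$, increasing tuples in $I'$ have mean measure $h_0(t_1)\,\mathrm dt_1\,u(\mathrm dt_2-t_1)\cdots$. For $|\zeta|\le1/(4K)$, summing geometric series gives
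$$\big|\mathrm E[\Xi_{\chi_\zeta}]-\mathrm E[\Xi_{\chi_0}]-b\zeta\big|\le2bK|\zeta|^2,\qquad\int_{I_2}|h_\zeta-h_0|\le2bK|\zeta|\le\frac b2 .$$
On the circle $|\zeta|=1/(4K)$ we get $|\mathrm E[\Xi_{\chi_\zeta}]-b\zeta|<|b\zeta|$. By Rouché's theorem, $\mathrm E[\Xi_{\chi_\zeta}]=0$ for some $\zeta$ inside it. For this $\zeta$, $\int_{I_2}|h_\zeta|\ge b/2$. Move the origin to the left endpoint of $I_2$. ∎

**Lemma 13.** *Fix $\theta_0=(c,\lambda_0,G_0)$, with renewal measure $u_0$. There are a bounded $\chi$ supported in some $[-L_0,0]$, constants $\ell$ and $C$ depending on $\theta_0$, and functions $\varphi_x=\varphi_x'+\varphi_x''$ for $x\ge0$, such that:*

*(i) $\varphi_x'$ is a mixture of cells in $(0,\ell]^c\times(0,\ell+x]$, of weight $C$;*

*(ii) $\varphi_x''$ is a mixture of cells in $(0,\ell]^{c+1}$, of weight $C(1+x)$;*

*(iii) if $m^*$ denotes the $\Xi_\chi$-weighted moment measures of the positive points of $c$ independent stationary $G_0$-renewal processes, then*
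$$\int\varphi_x\,\mathrm d\Psi'(m^*,u_0)[v]=v((0,x])$$
*for every signed measure $v$ on $(0,\infty)$ that is finite on bounded sets.*

*Proof. Case 1: $G_0$ is not exponential.* Take $\chi$ and $h$ from Lemma 12. The weight factorizes over the servers, and a server that is absent from a tuple contributes the factor zero. Hence
$$m_k^*=0\quad(k<c),\qquad m_c^*(\mathrm dt)=c!\,h(t_1)\cdots h(t_c)\,\mathrm dt .$$
Only forests with $c$ roots and one edge contribute to $\Psi'$. For a symmetric function $\varphi$ of $c+1$ variables, this gives
$$\int\varphi\,\mathrm d\Psi'(m^*,u_0)[v]=-c\iint(\mathcal K\varphi)(s,s+b)\,h(s)\,\mathrm ds\,v(\mathrm db),\tag{9}$$
where $\mathcal K$ integrates $c-1$ of the variables against $h$.

Choose $\ell$ with $\int_0^\ell h\ne0$, and put $a=\mathbf 1_{(0,\ell]}/\int_0^\ell h$. Define
$$\psi(s,t)=a(s\wedge t)\mathbf 1\{|t-s|\le x\},\qquad\psi_1(t)=\int\psi(s,t)h(s)\,\mathrm ds,\qquad\psi_0=\int\psi_1h,$$
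and
$$f_2=\sum_{i<j}\psi(t_i,t_j)\prod_{l\ne i,j}a(t_l),\qquad f_1=\sum_i\psi_1(t_i)\prod_{l\ne i}a(t_l),\qquad f_0=\psi_0\prod_la(t_l).$$
Write $g_1=\psi_1\otimes a+a\otimes\psi_1$ and $g_0=\psi_0\,a\otimes a$. Since $\int ah=1$,
$$\mathcal Kf_2=\psi+(c-1)g_1+\tbinom{c-1}2g_0,\qquad\mathcal Kf_1=g_1+(c-1)g_0,\qquad\mathcal Kf_0=g_0 .$$
So $\mathcal K$ maps $f_2-(c-1)f_1+\binom c2f_0$ to $\psi$. Let $\varphi_x$ be $-1/c$ times this combination. Then (iii) follows from (9).

It remains to check (i) and (ii). Cauchy–Schwarz gives $\int_0^y|h|\le C(1+y)$. Thus $f_2$ is of type (i) and $f_0$ is of type (ii). Finally,
$$\psi_1(t)=\int a(s)h(s)\mathbf 1\{s<t\le s+x\}\,\mathrm ds+a(t)\int h(s)\mathbf 1\{t<s\le t+x\}\,\mathrm ds .$$
The first summand contributes a mixture of type (i) to $f_1$, and the second contributes one of type (ii).

*Case 2: $G_0$ is exponential with rate $\mu$.* Take $\chi=0$, and note that $u_0=\mu\,\mathrm dx$. For $i<j$, put $v_{ij}=v(\mathrm dt_j-t_i)\prod_{l\ne j}\mathrm dt_l$. For $l\ne i,j$, put $q_l^{ij}=c-\mathbf 1\{i<l<j\}$.

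Differentiate (7) in $u$ with $m$ fixed. The derivatives of the edge factors contribute
$$c\mu^{k-1}\sum_{i<j}\Big(\prod_{l\ne i,j}q_l^{ij}\Big)v_{ij}.\tag{10}$$
Indeed, $c\prod_lq_l^{ij}$ counts the assignments of $k$ points to servers in which $i$ and $j$ are consecutive points of one server. We claim that the derivative of $\nu_k$ is
$$\dot\nu_k=-c\mu^{k-1}\sum_{i<j}\Big(\prod_{l\ne i,j}(q_l^{ij}-l+1)\Big)v_{ij}.\tag{11}$$

The system is triangular, so it suffices to verify that (11) cancels (10). After (11) is inserted in (7), the coefficient of $-c\mu^{k-1}v_{ij}$ is a weighted count of the partitions in which $i$ and $j$ each begin a block.

Build such a partition from left to right. An index $l\ne i,j$ that finds $b$ blocks can join one of them, in $b$ ways. Otherwise it begins block number $b+1$, with weight $q_l^{ij}-b$. The total is $q_l^{ij}$ for every $b$. So the weighted count is $\prod_lq_l^{ij}$, which proves (11).

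Now take $k=c+1$. If $j\le c$, the factor $l=c+1$ in (11) vanishes. If $j=c+1$ and $i<c$, the factor $l=c$ vanishes. Therefore
$$\Psi'(m^*,u_0)[v]=-c\cdot c!\,\mu^c\,v_{c,c+1}.$$
Take $\ell=1$ and $\varphi_x=\varphi_x'=-(c\mu^c)^{-1}\mathbf 1\{t_c\le1,\ t_{c+1}-t_c\le x\}$. ∎

### 3.3 Proofs of Propositions 4–6

*Proof of Proposition 4.* We use the bracketing maximal inequality [22, Theorems 2.14.2 and 2.14.5]. Consider a class of centered functions with envelope $F$ and $L^2$ bracketing numbers $N(\epsilon)$. For i.i.d. variables $X_i$, the $L^2$ norm of $\sup_f|\sum_{i\le n}f(X_i)|$ is at most a universal constant times
$$\sqrt n\int_0^{\|F\|_2}\sqrt{1+\log N(\epsilon)}\,\mathrm d\epsilon .$$

Fix $w\le n/2$ and drop it from the notation. Let $\sigma_0<\sigma_1<\cdots$ index the probes that find all servers idle. These indices are not observed and are used only in the analysis. Put
$$Z_i(A)=\sum_{\sigma_{i-1}\le j<\sigma_i}\big(\mathbf 1_A(Y_j)-Q_\theta(A)\big).$$
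These processes are centered and identically distributed, with an envelope distributed as $\tau$. Those with $i$ in a fixed residue class modulo $w+1$ are independent.

A cell is specified by one interval for each of at most $K=(2w+2)^2$ fixed linear forms. Take quantiles of these forms under the measure
$$\varpi(A)=\mathrm E\Big[\tau\sum_{j<\tau}\mathbf 1_A(Y_j)\Big]+\mathrm E[\tau^2]\,Q_\theta(A),$$
where the queue starts empty. Its mass is at most $C$. The quantiles give at most $(CK/\epsilon)^{CK}$ brackets $A^-\subset A\subset A^+$ with $\varpi(A^+\setminus A^-)\le\epsilon^2$. By Cauchy–Schwarz, they induce brackets of $L^2$ size at most $2\epsilon$ for $Z_1(A)$. The entropy integral is thus at most $Cw^2$.

Apply the maximal inequality and Doob's inequality in each residue class. This gives
$$\mathrm E\Big[\max_{k\le n+1}\sup_A\Big|\sum_{i\le k}Z_i(A)\Big|^2\Big]\le Cw^6n .$$
The two incomplete cycles contribute at most $\sigma_0\wedge(n+1)+\max_{i\le n+1}(\sigma_i-\sigma_{i-1})$. By Lemma 7, this has second moment at most $Cn$.

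Hence $\sup_A|\widehat Q_n^{(w)}(A)-Q_\theta^{(w)}(A)|$ has $L^2$ norm at most $Cw^3n^{-1/2}$. Multiply by $2^{-w}$ and sum. The terms with $w>n/2$ add at most $2^{1-n/2}$. ∎

*Proof of Proposition 5.* By Lemma 8,
$$\mathrm P(T_1\le1,\ \Phi_1=\Phi_0\mid V_0>3)=\int_0^1\xi\,\mathrm e^{-(\xi+\lambda)t}\,\mathrm dt .$$
The derivative in $\lambda$ is bounded away from zero, and $\mathrm P(V_0>3)\ge1/C$. Hence $|\lambda-\tilde\lambda|\le Cd$.

The probes see the points $S_k$ at Poisson-distributed indices. We undo this with orthogonal polynomials, a device familiar from Poisson demixing [12].

Let $P_l$ be the orthonormal Legendre polynomials on $[0,1]$. The absolute values of the coefficients of $P_l$ sum to at most $C^{l+1}$. For $H\ge2R$, define a linear functional by $\mathcal L(s^k)=k!/(\lambda H)^k$, and put
$$p_\lambda(t)=\frac1H\sum_{l=0}^H\mathcal L(P_l)P_l(t/H),\qquad b_k=\int_0^Hp_\lambda(t)\frac{(\lambda t)^k}{k!}\,\mathrm dt .$$
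Then $b_k=1$ for $k\le H$. Since $k!\le H^k$ for these $k$, the function $p_\lambda$ and its first derivatives in $t$ and $\lambda$ are bounded by $\mathrm e^{CH}$ on $[0,H]$. It follows that $\sup_k|b_k|\le\mathrm e^{CH}$.

Fix $r\le R$ and a cell $A\subset\{0<t_1<\dots<t_r\le y\}$. Write $J=j_H$ and $T=T_{J+r}-T_J$, and consider the statistic
$$X_\lambda=\lambda^{r-1}\xi^{-r}\mathrm e^{(\xi+\lambda)T}p_\lambda(T)\,\mathbf 1\{T\le H\}\,\mathbf 1_A(\Phi_{J+1}-\Phi_J,\dots,\Phi_{J+r}-\Phi_J).$$
On $\Omega_H$, Lemma 8(ii) applies up to time $T_J+H$. The $r$ probe times have density $\xi^r\mathrm e^{-\xi T}$. Integrate the Poisson probabilities of the indices $i_1<\dots<i_r$ over the first $r-1$ probe times. Dirichlet's integral gives
$$\mathrm E_\theta[X_\lambda\mid\Omega_H]=\mathrm E_\theta\Big[\sum_{1\le i_1<\dots<i_r}b_{i_r+r-1}\mathbf 1_A(S_{i_1},\dots,S_{i_r})\,\Big|\,\Omega_H\Big].$$

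With $\Delta$ the forward difference, Newton's formula reads
$$b_{i_r+r-1}=\sum_{j\ge0}\binom{i_r-r}j\Delta^jb_{2r-1}.$$
The binomial coefficient counts the choices of $j$ further positive points before $S_{i_r}$. Also $b_{2r-1}=1$, and $\Delta^jb_{2r-1}=0$ for $1\le j\le H-2R$. Therefore
$$\mathrm E_\theta[X_\lambda\mid\Omega_H]=m_r^H(A)+\sum_{j>H-2R}\Delta^jb_{2r-1}\sum_{A'}m_{r+j}^H(A').\tag{12}$$
The inner sum has at most $2^{r+j}$ cells $A'\subset[0,y]^{r+j}$, one for each interleaving of the further points. The series converges absolutely, by the exponential moments of the counts and the bound $|\Delta^jb_{2r-1}|\le2^j\mathrm e^{CH}$.

Subtract from (12) the same identity for $\tilde\theta$ and $X_{\tilde\lambda}$. The left sides differ by at most $C_R\mathrm e^{CH}d$, for the following reasons:

- $X_\lambda\mathbf 1_{\Omega_H}$ is a mixture of cells of weight $C_R\mathrm e^{CH}$, in a window of length at most $CH+R$;
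- $|X_\lambda-X_{\tilde\lambda}|\le C_R\mathrm e^{CH}|\lambda-\tilde\lambda|$;
- $\Omega_H$ is a cell event of probability at least $\mathrm e^{-CH}$ under both parameters.

On the right we have $\sup_k|b_k-\tilde b_k|\le\mathrm e^{CH}|\lambda-\tilde\lambda|$. Replacing $\tilde b$ by $b$ before applying Newton's formula therefore costs at most $C_R\mathrm e^{CH}(1+y)^Rd\le C_R\mathrm e^{CH+y}d$.

Let $\Gamma$ be the left side of (3), which is finite. We have shown that, for some $C_1$ independent of $R$,
$$\Gamma\le C_R\mathrm e^{C_1H}\Big(\mathrm e^yd+\sum_{j>H-2R}4^j\max_{r\le R}\|m_{r+j}^H-\tilde m_{r+j}^H\|_y\Big).$$
Apply Lemma 11 with $\gamma=\mathrm e^{-C_1-1}/4$. For some $C_2$ independent of $R$,
$$\Gamma\le C_R\big(\mathrm e^{C_1H+y}d+\mathrm e^{C_2y-H}(D(y)+\Gamma)\big).$$
Take $H=\lceil(C_2+1)y+H_0\rceil$, where $H_0\ge2R$ and $C_R\mathrm e^{-H_0}\le\frac12\min(\epsilon,1)$. This proves (3) with $\kappa_0=C_1(C_2+1)+1$. ∎

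*Proof of Proposition 6.* Take $\chi,L_0,\ell,m^*$ and $\varphi_x$ from Lemma 13. In this proof $C$ may depend on $\theta_0$, but not on $\alpha$. We consider only parameters with the same $c$ as $\theta_0$.

*Step 1: approximating $m^*$.* Let $\chi'$ be a step function supported in $[-L_0,0]$ with $|\chi'|\le\sup|\chi|$. For an integer $K$ and $L>L_0$, use the weight
$$\Xi=\sum_{j=0}^K\ \sum_{i_1<\dots<i_j}\ \prod_{l=1}^j\chi'(S_{i_l}-L).$$
Let $\bar m_k$ be the weighted moment measures under $\theta$, given $\Omega_H$. Let $\bar m_k'$ be those under $\tilde\theta$.

The weight is bounded by $(1+\sup|\chi|)^Z$, where $Z$ counts the points in $[L-L_0,L]$. Hölder's inequality gives, uniformly in all these choices,
$$|\bar m_k|\big((0,\ell]^{k-1}\times(0,\ell+x]\big)\le C(1+x),\qquad k\le c+1.\tag{13}$$
The same bound holds for $m_k^*$.

We claim that $\chi',K,L$ and the neighborhood can be chosen so that, for all $H$ and $k\le c$,
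$$|\bar m_k-m_k^*|\big((0,1/\alpha]^k\big)\le\alpha,\qquad|u-u_0|\big((0,1/\alpha]\big)\le\alpha.\tag{14}$$

By dominated convergence, choose $\chi'$ and $K$ so that the first error is at most $\alpha/2$ for stationary $G_0$-renewal processes. The weighted counts have uniformly bounded second moments. So it remains to make the law of the points in $[L-L_0,L+1/\alpha]$ close, in total variation, to that stationary law.

By Lemma 9, the initial delays are below some $y$ with probability as close to one as we wish, uniformly in $H$ and $\theta$. For a spread-out law with finite mean, the forward recurrence time converges in total variation to its stationary law [2, Chapter VII]. This gives the required closeness under $G_0$ for large $L$, uniformly over delays below $y$.

With $L$ fixed, coupling the job sizes extends it to all $G$ near $G_0$. The second part of (14) follows, in a smaller neighborhood, from $u-u_0=(G-G_0)*(\delta_0+u)*(\delta_0+u_0)$.

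*Step 2: comparing the two identities.* Put $v=u-\tilde u$. By (8),
$$\Psi(\bar m,u)-\Psi(\bar m,\tilde u)=-\Psi(\bar m-\bar m',\tilde u).\tag{15}$$
Integrate both sides against $\varphi_x$. On its support only the last coordinate can exceed $\ell$, so each forest has at most one edge longer than $\ell$.

The value of $\bar m_k$ on a cell is a fixed finite combination of values of $m_k^H,\dots,m_{k+K}^H$ on cells. By (S) and Lemma 13(i)–(ii), the right side of (15) therefore contributes at most
$$C_\alpha(1+x)\max_{r\le K+c+1}\|m_r^H-\tilde m_r^H\|_{x+\ell+L}.$$

Expand the left side by changing one edge at a time. Each term has one edge carrying $v$, its other edges carrying $u$ or $\tilde u$, and root measure $\bar m_k$ with $k\le c$. Replacing these other factors by $u_0$ and $m_k^*$ turns the sum into $\Psi'(m^*,u_0)[v]$. We bound the replacement error on a cell in $(0,\ell]^c\times(0,\ell+x]$ by integrating the $v$-edge first.

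- Suppose that the $v$-edge ends at the last coordinate. It contributes at most $D(x+\ell)$. All other variables are at most $\ell$, so by (14) the error is at most $C\alpha D(x+\ell)$.
- Otherwise the $v$-edge contributes at most $D(\ell)$. If $x+\ell\le1/\alpha$, the product of the other factors changes by at most $C\alpha(1+x)$ in total variation, by (13) and (14). If $x+\ell>1/\alpha$, it changes by at most $C(1+x)\le C\alpha(1+x)^2$.

On a cell in $(0,\ell]^{c+1}$ the error is at most $C\alpha D(\ell)$. By Lemma 13, the left side of (15) thus contributes $v((0,x])$, up to an error of at most
$$C\alpha\big[D(x+\ell)+(1+x)^2D(\ell)\big].$$
All these bounds increase with $x$, and $D(x)\le2\sup_{s\le x}|v((0,s])|$. This proves (4). ∎

## 4 Unknown number of servers

The preceding estimates compare queues with the same $c$. The following argument also separates queues with different $c$. It uses only Lemmas 8 and 10.

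*Proof of Theorem 1.* The sampled values determine the law of the process $V$, by an argument that goes back to Kingman [15]. For bounded continuous $f_0,\dots,f_k$, multiply
$$\mathrm E[f_0(V_0)f_1(V_{j_1})\cdots f_k(V_{j_1+\dots+j_k})]$$
by $\prod_lz_l^{j_l-1}$, with $z_l\in(0,1)$, and sum over $j_l\ge1$. The result is $\xi^k$ times the Laplace transform, at $(\xi(1-z_l))_{l\le k}$, of
$$(t_1,\dots,t_k)\longmapsto\mathrm E[f_0(V(0))f_1(V(t_1))\cdots f_k(V(t_1+\dots+t_k))].$$
This function is right-continuous, so it is determined everywhere.

Condition on $V(0)>1$, which has positive probability. Then $\Phi(1)=\Phi(0)$ with probability $\mathrm e^{-\lambda}$, which gives $\lambda$. For $t_1<\dots<t_k\le1$, multiply the law of $(\Phi(t_l)-\Phi(0))_{l\le k}$ by $\mathrm e^{\lambda t_k}$. By Lemma 8, the result is a power series in the gaps between the $t_l$. Its coefficients give the laws of $(S_{i_1},\dots,S_{i_k})$. Hence all $m_k$ are determined. By the elementary renewal theorem, so is
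$$\Lambda=c\mu=\lim_{y\to\infty}m_1((0,y])/y .$$

By (7) and Lemma 8(iii),
$$m_2(\{t_1\le y,\ t_2-t_1=x\})=m_1((0,y])\,u(\{x\}).$$
The atomic part of $u$ is therefore determined. It equals $\sum_{j\ge1}G_a^{*j}$, where $G_a$ is the atomic part of $G$, so $G_a$ is determined. If $G_a$ has mass one, we know $G$ and $c=\Lambda\mathrm E[B]$.

Otherwise $G$ is not lattice. Shift all coordinates by $-L$ and let $L\to\infty$. By Blackwell's theorem and dominated convergence, $\nu_k$ converges vaguely to $c(c-1)\cdots(c-k+1)\mu^k$ times Lebesgue measure.

Put $r=u-\mu\,\mathrm dx$ and $r_{ij}=r(\mathrm dt_j-t_i)$, and suppress the Lebesgue factors. By (7), the limits of $m_2$ and $m_3$ are
$$\Lambda^2+\Lambda r_{12}\qquad\text{and}\qquad\Lambda^3+\Lambda^2(r_{12}+r_{13}+r_{23})+\Lambda r_{12}r_{23}-\Lambda\mu\,r_{13}.$$
The first determines $r$. If $r\ne0$, the second then determines $\mu$. This gives $c=\Lambda/\mu$ and $u$, and hence $G$ by (5).

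If $r=0$, then $G$ is exponential and the load per server $\rho=\lambda/\Lambda$ is known. Erlang's delay formula reads
$$\frac1{\mathrm P(V_0>0)}=1+(1-\rho)\sum_{j=1}^c\rho^{-j}\prod_{i=1}^{j-1}\Big(1-\frac ic\Big).$$
The right side is strictly increasing in $c$. This determines $c$, and then $\mu=\Lambda/c$. ∎

## 5 Concluding remarks

Poisson probes determine a stable M/G/$c$ queue. When their times are recorded and Assumption 1 holds, they estimate $G(x)$ at the same rate in $n$ as a direct sample of job sizes. The proof never computes the stationary law, because identity (8) eliminates it.

The result concerns statistical rates. The constants come partly from compactness and are not explicit. They can be expected to be large in light traffic, where a positive waiting time is rare. Evaluating (1) requires simulation of $Q_\theta$ and a search over $\Theta$, and we do not claim that this is computationally efficient.

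Three questions remain open here. The first is whether the weight $\mathrm e^{-\kappa x}$ can be removed. It reflects our use of waiting times of order $x$, and we have not shown it to be necessary. The second is the optimal rate for $c\ge2$ when the sampling times are discarded, where Theorem 1 gives identifiability only. The third is whether servers with different job-size distributions can be separated by a similar moment identity.

## References

[1] A. Asanjarani, Y. Nazarathy and P. Taylor. A survey of parameter and state estimation in queues. *Queueing Systems* 97:39–80, 2021.

[2] S. Asmussen. *Applied Probability and Queues*, 2nd edition. Springer, 2003.

[3] F. Baccelli, B. Kauffmann and D. Veitch. Inverse problems in queueing theory and Internet probing. *Queueing Systems* 63:59–107, 2009.

[4] N. H. Bingham and S. M. Pitts. Non-parametric estimation for the M/G/∞ queue. *Ann. Inst. Statist. Math.* 51:71–97, 1999.

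[5] B. Buchmann and R. Grübel. Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* 31:1054–1074, 2003.

[6] D. R. Cox and W. L. Smith. On the superposition of renewal processes. *Biometrika* 41:91–99, 1954.

[7] A. V. den Boer and M. Mandjes. Convergence rates of Laplace-transform based estimators. *Bernoulli* 23:2533–2557, 2017.

[8] P. W. Glynn and M. Mandjes. Inference of Jackson networks from end-to-end data. arXiv:2612.50664.

[9] A. Goldenshluger. Nonparametric estimation of the service time distribution in the M/G/∞ queue. *Adv. Appl. Probab.* 48:1117–1138, 2016.

[10] V. Gupta, M. Harchol-Balter, J. G. Dai and B. Zwart. On the inapproximability of M/G/K: why two moments of job size distribution are not enough. *Queueing Systems* 64:5–48, 2010.

[11] M. B. Hansen and S. M. Pitts. Nonparametric inference from the M/G/1 workload. *Bernoulli* 12:737–759, 2006.

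[12] N. W. Hengartner. Adaptive demixing in Poisson mixture models. *Ann. Statist.* 25:917–928, 1997.

[13] R. Jacobovic and B. Kobzantsev. Nonparametric inference from possibly unstable M/G/1 workload observations. arXiv:2607.08472.

[14] J. Kiefer and J. Wolfowitz. On the theory of queues with many servers. *Trans. Amer. Math. Soc.* 78:1–18, 1955.

[15] J. F. C. Kingman. Poisson counts for random sequences of events. *Ann. Math. Statist.* 34:1217–1232, 1963.

[16] X.-Y. Li, Z.-S. Ye and C. Y. Tang. Estimating the inter-occurrence time distribution from superposed renewal processes. *Bernoulli* 27:2804–2826, 2021.

[17] J. Park, Y. B. Kim and T. R. Willemain. Analysis of an unobservable queue using arrival and departure times. *Comput. Ind. Eng.* 61:842–847, 2011.

[18] L. Ravner. Nonparametric estimation of the job-size distribution for an M/G/1 queue with Poisson sampling. arXiv:2307.10116.

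[19] L. Ravner, O. Boxma and M. Mandjes. Estimating the input of a Lévy-driven queue by Poisson sampling of the workload process. *Bernoulli* 25:3734–3761, 2019.

[20] S. M. Samuels. A characterization of the Poisson process. *J. Appl. Probab.* 11:72–85, 1974.

[21] K. Sigman. Exact simulation of the stationary distribution of the FIFO M/G/c queue: the general case for ρ < c. *Queueing Systems* 70:37–43, 2012.

[22] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[23] R. W. Wolff. Upper bounds on work in system for multichannel queues. *J. Appl. Probab.* 24:547–551, 1987.

[24] J. Wolfowitz. The minimum distance method. *Ann. Math. Statist.* 28:75–88, 1957.
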